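\documentclass[12pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\Dia}{\Diamond}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sv}{\mathcal{S}5}
\newcommand{\kfv}{\mathcal{K}45}
\newcommand{\kdfv}{\mathcal{KD}45}
\newcommand{\Hor}{\mathsf{H}}
\newcommand{\Ver}{\mathsf{V}}
\newcommand{\key}{\mathit{key}}
\newcommand{\base}{\mathit{base}}
\newcommand{\sort}{\mathit{sort}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\keep}{\mathit{keep}}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\wit}{\mathit{wit}}
\newcommand{\mrk}{\mathit{mark}}
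\newcommand{\bit}{\mathit{bit}}
\newcommand{\cur}{\mathit{cur}}
\newcommand{\blk}{\mathit{block}}
\newcommand{\lst}{\mathit{last}}
\newcommand{\tg}{\mathit{tag}}
\newcommand{\all}{\mathit{all}}
\newcommand{\port}{\mathit{port}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\pa}{\mathbf{a}}
\newcommand{\pb}{\mathbf{b}}
\newcommand{\EXPSPACE}{\textup{\textsc{ExpSpace}}}

\begin{document}

\title{Laws of Lying:\\ Realizability Is Undecidable for a Single Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
True lies, successful formulas and self-refuting formulas are each defined by a law that relates the truth of a formula before and after its own announcement. {\AA}gotnes, van Ditmarsch and Wang asked which laws of a certain shape, for repeated announcements, have non-trivial instances. We consider this question for all laws, that is, for all formulas of believed announcement logic that contain one variable and announce nothing but that variable. We prove that it is undecidable whether some formula makes one given law valid and another satisfiable. This holds for a single agent, on each of $\kfv$, $\kdfv$ and $\sv$, where the same question for laws without announcements is decidable. Hence admissibility of one-variable rules is undecidable in single-agent believed announcement logic. For a single agent, the problem is \EXPSPACE-complete on $\kfv$ and $\kdfv$ if the formula has to be a true lie, and it is solvable in polynomial time for truthful announcements on $\sv$. Both decidability results fail when laws may mention atomic facts. We also show that admissibility of rules in several variables is undecidable in single-agent truthful announcement logic on $\sv$.
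\end{abstract}

\section{Introduction}

\begin{quote}
{\em Before leaving on a long journey, the minister Pang Cong asked the king of Wei: ``If one man told you that there is a tiger in the market place, would you believe it?'' The king said no. ``And if two men told you?'' The king said that he would begin to wonder. ``And three?'' Then, said the king, he would believe it. ``There is no tiger in the market place,'' said Pang Cong, ``and yet three men make a tiger.''}

\hfill (After the {\em Zhanguo Ce})
\end{quote}

The story describes how a sentence behaves when it is repeated. It is false, it is not believed after one or two announcements, and it is believed after three. In the logic of believed announcements \citep{gg97} a plain fact does not behave like this, since it is believed after the first announcement. A formula that speaks about the beliefs of the hearer can do so, as we will see. So one may begin with a behaviour and ask whether any formula has it.

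Several well-known classes of formulas are defined by their behaviour. A formula $\phi$ is successful if $\phi\to[\phi]\phi$ is valid, and self-refuting if $\phi\to[\phi]\neg\phi$ is valid \citep{dk06,hi10}. \citet{adw18} added the true lies, for which $\neg\phi\to[\phi]\phi$ is valid. They also introduced the $\sigma$-valid formulas, whose truth values under repeated announcement follow a string $\sigma$ of zeros and ones, and a `believable' variant with side conditions on what the hearer considers possible. Their paper ends by asking which of these types are realizable. \citet{yamada26a} refuted their conjectured classification and determined the realizable strings $\sigma$ for $\kfv$, $\kdfv$ and $\sv$. In each case the answer is a short list of families.

One would like such an answer for every interaction between truth, belief and repeated announcement. We call any condition built from an unknown formula, the connectives, belief, and announcement of the unknown formula a {\em law}. The {\em realizability problem} asks whether some formula makes one given law valid and another satisfiable. Our main result is that this problem is undecidable, already for one agent. So no effective classification covers all laws. For one agent we also determine what happens with less freedom to lie. If the formula must be a true lie, the problem is \EXPSPACE-complete on $\kfv$ and $\kdfv$. If only truthful announcements are possible, it can be solved in polynomial time on $\sv$.

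Realizability is the complement of an admissibility problem for inference rules. Admissibility is undecidable in the modal logic $\mathsf{K}$ with the universal modality \citep{wz08}, and by a recent result in $\mathsf{K}$ itself \citep{pawlowski26}. But the single-agent logics of belief and knowledge have only finitely many non-equivalent formulas over a finite set of variables, and admissibility in them is decidable \citep{rybakov97,gougeon23}. Announcements do not add expressive power to these logics. They nevertheless make admissibility undecidable. This contrasts with the decidability results of \citet{hhi13} for schematic validity, which asks whether {\em every} formula obeys a given principle. It also differs from the undecidability results of \citet{mm05}, whose languages have an iteration operator. A law mentions only a bounded number of announcements, and one can decide whether a given formula obeys it.

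Repeating one announcement produces a single decreasing chain of belief states, which seems too little structure for an undecidability proof. However, a law must hold at all belief states, and at each of them the formula has to select a successor. We force it to select a successor that witnesses a literal of a given clause. For this we need names for several sorts of worlds, and a law has no atoms to name them with. The names come from lying. A world that the agent has discarded can still be the actual world, so the formula continues to have truth values there. These later values serve as the name of the world.

Section~\ref{sec.logic} fixes the two semantics for announcements. Section~\ref{sec.laws} introduces laws and states the results. Section~\ref{sec.undec} contains the undecidability proof. Section~\ref{sec.truelies} treats true lies and Section~\ref{sec.truthful} treats truthful announcements. Section~\ref{sec.more} shows what changes with atomic facts, several unknown formulas, or several agents.

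\section{Believed and truthful announcements}\label{sec.logic}

Let $A$ be a finite non-empty set of agents and $P$ a countably infinite set of atoms. There is a single agent, whose name we omit, unless we say otherwise.

\begin{definition}[Language]
With $p\in P$ and $a\in A$, the formulas are given by
\[ \phi ::= p \mid \top \mid \neg\phi \mid (\phi\wedge\phi) \mid \Box_a\phi \mid [\phi]\phi. \]
\end{definition}
We use the usual abbreviations, including $\Dia_a$ for $\neg\Box_a\neg$. We write $[\phi]^i$ for a sequence of $i$ copies of $[\phi]$. In complexity statements such sequences are written out.

\begin{definition}[Structures]
A model $M=(W,R,V)$ has a non-empty set $W$ of states, a relation $R_a\subseteq W\times W$ for each agent, and a valuation $V:P\to\mathcal{P}(W)$. We write $R_a(s)$ for the set of successors of $s$. The model is in $\kfv$ if $t\in R_a(s)$ always implies $R_a(t)=R_a(s)$. It is in $\kdfv$ if moreover all sets $R_a(s)$ are non-empty, and in $\sv$ if moreover $s\in R_a(s)$ for all $s$ and $a$.
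\end{definition}
Throughout, $\X$ is one of these three classes.

\begin{definition}[Semantics]
Atoms, connectives and $\Box_a$ are interpreted as usual. For {\em believed announcements},
\[ M,s\models[\phi]\psi \quad\text{iff}\quad M|\phi,s\models\psi, \]
where $M|\phi$ is $M$ without the arrows that point to states where $\phi$ is false. For {\em truthful announcements},
\[ M,s\models[\phi]\psi \quad\text{iff}\quad M,s\models\phi \text{ implies } M|_\phi,s\models\psi, \]
where $M|_\phi$ is the restriction of $M$ to the states where $\phi$ is true \citep{plaza89}.
\end{definition}

Announcements are believed announcements unless we call them truthful. The truthful semantics is used only on $\sv$. Validity and satisfiability on $\X$ refer to the initial model. A believed announcement preserves $\kfv$, but it may lead out of $\kdfv$ and $\sv$. Under either semantics, every formula is effectively equivalent to one without announcements. A formula $\phi$ is a {\em true lie} on $\X$ if $\neg\phi\to[\phi]\phi$ is valid on $\X$.

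\section{Laws of iterated announcement}\label{sec.laws}

\subsection{What is a law of lying?}

\begin{definition}[Laws and realizability]
Let $x$ be a variable. The {\em laws} are given by
\[ \theta ::= x \mid \top \mid \neg\theta \mid (\theta\wedge\theta) \mid \Box_a\theta \mid [x]\theta. \]
We write $\theta(\phi)$ for the result of substituting $\phi$ for $x$. A {\em specification} is a pair $(\theta,\eta)$ of laws. A formula $\phi$ {\em realizes} it on $\X$ if $\theta(\phi)$ is valid on $\X$ and $\eta(\phi)$ is satisfiable on $\X$. It {\em truthfully realizes} it if this holds on $\sv$ under the truthful semantics.
\end{definition}

The formula $\phi$ may contain any number of atoms. The second law serves to exclude trivial instances of the first. For example, let $\sigma=\sigma_1\dots\sigma_n$ be a string of zeros and ones, write $\sigma_i(x)$ for $x$ or $\neg x$ according as $\sigma_i$ is $1$ or $0$, and put
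\[ \eta_\sigma=\bigwedge_{i=1}^n[x]^{i-1}\sigma_i(x), \qquad \theta_\sigma=\sigma_1(x)\to\eta_\sigma. \]
The non-trivially $\sigma$-valid formulas of \citet{adw18} are those that realize $(\theta_\sigma,\eta_\sigma)$. Other questions in that paper ask for a formula realizing one of the following specifications.
\[
\begin{array}{l|l|l}
\text{\bf kind of formula} & \theta & \eta \\ \hline
\text{non-trivial believable true lie} & (\neg x\wedge\Dia x)\to[x]x & \neg x\wedge\Dia x\wedge[x]x\\
\text{true lie that is not successful} & \theta_{01} & \neg\theta_{11}\\
\text{$011$-valid but not $0111$-valid} & \theta_{011} & \neg\theta_{0111}
\end{array}
\]
For the tiger we can take
\[ \theta=(\neg x\to[x]\neg x)\wedge[x]^3\Box x, \qquad
   \eta=\neg x\wedge[x]\neg\Box x\wedge[x]^2\neg\Box x\wedge[x]^3\Dia x. \]
The first law says that lying never makes the formula true, and that three announcements always convince. The second says that sometimes the formula is false, two announcements are not enough, and the third leaves the king with consistent beliefs.

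\subsection{Terminology for single-agent formulas}

For a single agent, a formula is described by saying, for each belief state, at which worlds it is true.

\begin{definition}[Tables]
A {\em table} is a finite non-empty set $U$ with a function $F:\mathcal{P}(U)\to\mathcal{P}(U)$. For $S\subseteq U$ we write $S'=S\cap F(S)$, and $S^{(i)}$ for the result of applying this operation $i$ times. Laws are evaluated at {\em pairs} $(u,S)$, where $u\in U$ and $S\subseteq U$:
\[
\begin{array}{lcl}
(u,S)\models x & \text{iff} & u\in F(S),\\
(u,S)\models\Box\theta & \text{iff} & (v,S)\models\theta \text{ for all } v\in S,\\
(u,S)\models[x]\theta & \text{iff} & (u,S')\models\theta.
\end{array}
\]
Every pair is a {\em $\kfv$-pair}. It is a {\em $\kdfv$-pair} if $S\neq\emptyset$, and an {\em $\sv$-pair} if $u\in S$. The table {\em realizes} $(\theta,\eta)$ on $\X$ if $\theta$ holds at all $\X$-pairs and $\eta$ at some $\X$-pair. For the truthful semantics we use only $\sv$-pairs, and let $[x]\theta$ hold whenever $u\notin F(S)$.
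\end{definition}

\begin{lemma}\label{lem.table}
A specification is realized on $\X$ by a formula iff it is realized on $\X$ by a table. The same holds for truthful realization.
\end{lemma}

\begin{proof}
Let $(\delta_u)_{u\in U}$ be satisfiable Boolean formulas that are mutually exclusive and jointly exhaustive. To a state $s$ of a $\kfv$ model assign the pair $(u,S)$, where $\delta_u$ holds at $s$ and $S=\{v\mid \Dia\delta_v\text{ holds at }s\}$. The pairs that arise from $\X$ models are exactly the $\X$-pairs. Say that $\phi$ {\em has the table} $(U,F)$ if $\phi$ is true at precisely the states whose pair satisfies $u\in F(S)$.

In that case $\theta(\phi)$ holds at $s$ iff $\theta$ holds at the pair $(u,S)$ of $s$. This follows by induction on $\theta$. The successors of $s$ have the pairs $(v,S)$ with $v\in S$, and after the announcement of $\phi$ the state $s$ has the pair $(u,S')$. The latter is also true for a truthful announcement, provided that $s$ survives.

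Every formula has a table. Take for the $\delta_u$ the complete conjunctions of literals over its atoms; states with the same pair are then bisimilar with respect to these atoms. Conversely, given a table, choose any $\delta_u$ as above. The formula
\[ \bigvee_{S\subseteq U}\ \bigvee_{u\in F(S)}\Big(\delta_u\wedge\bigwedge_{v\in S}\Dia\delta_v\wedge\bigwedge_{v\notin S}\neg\Dia\delta_v\Big) \]
has that table.
\end{proof}

For example, let $U=\{0,1,2,3\}$, and let $F(S)$ be $S$ without its largest non-zero element, if it has one, and $S$ otherwise. This table realizes the specification of the tiger. The law $\eta$ holds at $(3,U)$.

We call a law {\em subjective} if its truth at $(u,S)$ never depends on $u$. We then say that it holds or fails {\em at $S$}. Laws $\Box\theta$ are subjective, and the subjective laws are closed under the connectives and under $[x]$.

\subsection{Overview of results}

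\begin{theorem}[Arbitrary lies]\label{th.main}
For a single agent, realizability of specifications is $\Sigma^0_1$-complete, and hence undecidable, on each of $\kfv$, $\kdfv$ and $\sv$.
\end{theorem}

\begin{proof}
See Section~\ref{sec.undec}. One reduction from the halting problem serves all three classes.
\end{proof}

A rule $\chi/\psi$ is {\em admissible} if every uniform substitution that makes $\chi$ valid also makes $\psi$ valid.

\begin{corollary}
On each of the three classes, admissibility in single-agent believed announcement logic is undecidable, already for rules in one variable. No computable function of a realizable specification bounds the number of atoms needed to realize it.
\end{corollary}

\begin{proof}
The specification $(\theta,\eta)$ is realizable iff the rule $\theta/\neg\eta$ is not admissible. A computable bound on the number of atoms would leave finitely many tables to inspect.
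\end{proof}

\begin{theorem}[True lies]\label{th.truelies}
For a single agent, the problem whether a specification is realized by a true lie is in \EXPSPACE\ on each of $\kfv$, $\kdfv$ and $\sv$. It is \EXPSPACE-complete on $\kfv$ and $\kdfv$.
\end{theorem}

\begin{proof}
See Section~\ref{sec.truelies}. For a true lie it suffices to satisfy the law along one chain of belief states and to carry out a simple test on the formulas $\top$ and $\Box\bot$.
\end{proof}

\begin{theorem}[No lies]\label{th.truthful}
For a single agent, truthful realizability is decidable in polynomial time.
\end{theorem}

\begin{proof}
See Section~\ref{sec.truthful}.
\end{proof}

The remaining results show the limits of Theorems~\ref{th.truelies} and~\ref{th.truthful}. A {\em law with facts} is a law that may also contain atoms. These are left unchanged in $\theta(\phi)$, and they may occur in $\phi$.

\begin{proposition}[Facts]\label{prop.facts}
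For a single agent and laws with facts, truthful realizability is undecidable. So is realizability by a true lie $\phi$, on each of the three classes, even if $\Dia\phi$ is also required to be valid on $\kdfv$.
\end{proposition}

\begin{proposition}[Several unknowns]\label{prop.pal}
Admissibility of rules in any number of variables is undecidable in single-agent truthful announcement logic on $\sv$.
\end{proposition}

\begin{proposition}[Several agents]\label{prop.agents}
For two or more agents, on $\kfv$ and on $\kdfv$, realizability and realizability by a true lie are both undecidable.
\end{proposition}

These propositions are proved in Section~\ref{sec.more}. The last one is derived from the theorem of \citet{pawlowski26}, which is not used anywhere else.

\section{Undecidability for a single agent}\label{sec.undec}

We first express halting by clauses about subsets of finite sets (Section~\ref{sec.clauses}). We then show how a law can distinguish sorts of worlds (Section~\ref{sec.sorts}), and how it can enforce the clauses (Section~\ref{sec.choose}).

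\subsection{From tilings to clauses}\label{sec.clauses}

A {\em tile system} consists of a finite set $T$, relations $\Hor,\Ver\subseteq T\times T$ and a tile $t_0\in T$. A {\em tiling} is a map $\tau:\Nat\times\Nat\to T$ such that $\tau(0,0)=t_0$ and, for all $m$ and $l$,
\[ (\tau(m,l),\tau(m+1,l))\in\Hor, \qquad (\tau(m,l),\tau(m,l+1))\in\Ver. \]
Its $l$th {\em row} is the sequence $\tau(0,l),\tau(1,l),\dots$ The next lemma is the standard encoding of computations by tilings \citep[see][]{veb97}, in the form that we need.

\begin{lemma}\label{lem.tiling}
From a Turing machine one can compute a tile system with the following properties. If the machine halts on the empty input, there are a tiling $\tau$ and $n\geq1$ such that $\tau(m,l)=\tau(\min(m,n),\min(l,n))$ for all $m,l$. If it does not halt, no tiling has two equal rows.
\end{lemma}

\begin{proof}
We may assume that the machine is deterministic, has a one-way infinite tape, and counts its steps, so that it does not repeat a configuration before it halts. After halting, the last configuration is repeated forever. Write configurations as infinite words that begin with a wall symbol $\#$. Write the initial one as $\#sbbb\dots$, where $s$ and $b$ are special copies of the usual symbols and occur in no later configuration. The symbol in position $m+1$ is a function $g$ of the symbols in positions $m,m+1,m+2$ of the preceding configuration.

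The tiles are the triples of symbols in which $s$ and $b$ are followed only by $b$, and $t_0=(\#,s,b)$. Two triples are in $\Hor$ if the last two symbols of the first are the first two symbols of the second. The triples $(\alpha_0,\alpha_1,\alpha_2)$ and $(\beta_0,\beta_1,\beta_2)$ are in $\Ver$ if $\beta_1=g(\alpha_0,\alpha_1,\alpha_2)$, and $\alpha_0=\#$ implies $\beta_0=\#$. There is exactly one tiling, and its $l$th row lists the triples of the $l$th configuration. Both claims follow.
\end{proof}

Fix a machine and its tile system. We use four {\em coordinates} $c_0,c_1,r_0,r_1$, intended for even and odd columns and for even and odd rows. Each of the following {\em predicates} $Q$ has a set $\arg(Q)$ of coordinates. Here $i,j\in\{0,1\}$ and $t\in T$.
\[
\begin{array}{l|l|l}
Q & \arg(Q) & \text{\bf intended meaning}\\ \hline
E_i & \{c_0,c_1\} & \text{column $c_{1-i}$ comes directly after column $c_i$}\\
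N_j & \{r_0,r_1\} & \text{row $r_{1-j}$ comes directly after row $r_j$}\\
T^t_{i,j} & \{c_i,r_j\} & \text{tile $t$ lies in column $c_i$ and row $r_j$}\\
Z & \{c_0,c_1,r_0,r_1\} & \text{these are the first two columns and rows}
\end{array}
\]
An {\em interpretation} provides a finite non-empty set $U_e$ for each coordinate $e$. A {\em point} is a tuple $\pa=(a_e)$ of non-empty subsets $a_e\subseteq U_e$. The interpretation also gives each predicate $Q$ a truth value at each point, which may depend only on the $a_e$ with $e\in\arg(Q)$.

A {\em literal} has the form $Q$, or $\neg Q$, or ${\downarrow_e}Q$ with $e\in\arg(Q)$. The literal ${\downarrow_e}Q$ is true at $\pa$ if $Q$ is true at some point obtained from $\pa$ by replacing $a_e$ with a non-empty subset of $a_e$, not necessarily proper. The {\em clauses} are the following, for all $i,j\in\{0,1\}$.
\[
\begin{array}{lll}
\text{(C1)} & \neg Z\vee E_0, \qquad \neg Z\vee N_0, \qquad \neg Z\vee T^{t_0}_{0,0} & \\[3pt]
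\text{(C2)} & \neg E_i\vee{\downarrow_{c_i}}E_{1-i}, \qquad \neg N_j\vee{\downarrow_{r_j}}N_{1-j} & \\[3pt]
\text{(C3)} & \bigvee_{t\in T}T^t_{i,j} & \\[3pt]
\text{(C4)} & \neg E_i\vee\neg T^t_{i,j}\vee\neg T^{t'}_{1-i,j} & \text{for } (t,t')\notin\Hor\\[3pt]
\text{(C5)} & \neg N_j\vee\neg T^t_{i,j}\vee\neg T^{t'}_{i,1-j} & \text{for } (t,t')\notin\Ver
\end{array}
\]
A {\em solution} is an interpretation in which all clauses are true at all points and $Z$ is true at some point.

\begin{lemma}\label{lem.clauses}
There is a solution iff the machine halts.
\end{lemma}

\begin{proof}
Suppose that in some solution $Z$ is true at $(I_0,I_1,J_0,J_1)$. By (C1), $E_0$ is true of $I_0$ and $I_1$. By (C2) we can choose, one after another, non-empty sets $I_{m+2}\subseteq I_m$ such that for all $m$, with $i=m\bmod2$, the predicate $E_i$ is true when coordinate $c_i$ is $I_m$ and coordinate $c_{1-i}$ is $I_{m+1}$. In the same way we get sets $J_{l+2}\subseteq J_l$ for the rows.

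Order the tiles with $t_0$ first. Let $\tau(m,l)$ be the first $t$ such that $T^t_{m\bmod2,\,l\bmod2}$ is true of $I_m$ and $J_l$. Such a $t$ exists by (C3), and $\tau$ is a tiling by (C1), (C4) and (C5). The sets are finite, so $J_{l+2}=J_l$ for some $l$. Rows $l$ and $l+2$ are then equal, and the machine halts.

Conversely, let $\tau$ and $n$ be as in Lemma~\ref{lem.tiling}. Let each $U_e$ have $n+1$ elements, and for a point $\pa$ put $\iota_e=n+1-|a_e|\in\{0,\dots,n\}$. Define
\[
\begin{array}{lcl@{\qquad\quad}lcl}
E_i & \text{iff} & \iota_{c_{1-i}}=\min(\iota_{c_i}+1,n), & T^t_{i,j} & \text{iff} & \tau(\iota_{c_i},\iota_{r_j})=t,\\
N_j & \text{iff} & \iota_{r_{1-j}}=\min(\iota_{r_j}+1,n), & Z & \text{iff} & (\iota_{c_0},\iota_{c_1},\iota_{r_0},\iota_{r_1})=(0,1,0,1).
\end{array}
\]
Clauses (C1) and (C3) are immediate. Clauses (C2) hold because shrinking $a_e$ can raise $\iota_e$ to any value up to $n$. Clauses (C4) and (C5) hold because $\tau$ is a tiling whose values do not change when its arguments are truncated at $n$.
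\end{proof}

\subsection{Naming worlds by their future}\label{sec.sorts}

Let the set $\Lambda$ of {\em sorts} consist of the coordinates, the predicates and the clauses. We identify $\Lambda$ with $\{0,\dots,\ell-1\}$ and put $D=\ell+3$. Define
\[ \key=[x]^Dx, \qquad \theta_1=[x]^D\Box\bot, \qquad \theta_2=\Dia\neg\key\to\Box(\key\to x). \]
By $\theta_1$, all chains of belief states end in the empty set. The value of $x$ there divides the worlds into {\em keys} and other worlds, independently of where the chain began. By $\theta_2$, no key is discarded while another world remains. For a law $\psi$ put
\[ \base_0(\psi)=\psi, \qquad \base_{m+1}(\psi)=(\Box\key\wedge\psi)\vee(\Dia\neg\key\wedge[x]\base_m(\psi)), \]
and write $\base(\psi)$ for $\base_D(\psi)$. This law is subjective if $\psi$ is.

\begin{lemma}\label{lem.base}
Let $(U,F)$ be a table in which $\theta_1$ and $\theta_2$ hold at all non-empty sets, and let $K=F(\emptyset)$. For every pair $(u,S)$,
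\[ (u,S)\models\key \ \text{ iff }\ u\in K, \qquad\quad (u,S)\models\base(\psi)\ \text{ iff }\ (u,S\cap K)\models\psi. \]
\end{lemma}

\begin{proof}
We have $S^{(D)}=\emptyset$ for all $S$, which gives the first claim. Let $m\leq D$ be least with $S^{(m)}\subseteq K$. Then $\base(\psi)$ holds at $(u,S)$ iff $\psi$ holds at $(u,S^{(m)})$. By $\theta_2$, no element of $K$ is lost in the first $m$ steps. Therefore $S^{(m)}=S\cap K$.
\end{proof}

So all belief states with the same keys pass through one common state. The truth values that a world takes from that state onwards are the same for all of them, and we use these values to name its sort. For $\lambda\in\Lambda$ and $\Pi\subseteq\Lambda$, let
\begin{align*}
\sort_\lambda &= \neg\key\wedge\base\Big([x]^\lambda x\wedge\bigwedge_{\mu<\lambda}\neg[x]^\mu x\Big),\\
\supp_\Pi &= \base([x]^{\ell-1}\Dia\top)\ \wedge\ \bigwedge_{\lambda\in\Pi}\Dia\sort_\lambda\ \wedge\ \Box\Big(\key\vee\bigvee_{\lambda\in\Pi}\sort_\lambda\Big).
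\end{align*}
The subjective law $\supp_\Pi$ says that the keys last long enough to name all sorts, and that the other worlds present have exactly the sorts in $\Pi$.

\subsection{Letting the announcement choose a literal}\label{sec.choose}

For a predicate $Q$, let $\Pi_Q=\{Q\}\cup\arg(Q)$. For a clause $\gamma$, let $\Pi_\gamma$ consist of $\gamma$, all predicates and all coordinates. A belief state with the sorts $\Pi_Q$ stores one truth value of $Q$, namely whether a world other than a key survives the next announcement. A belief state with the sorts $\Pi_\gamma$ must move to a state whose stored value makes $\gamma$ true. Formally, put
\[ \yes=[x]\Dia\neg\key, \qquad \keep_\Pi=\Box\Big(\Big(\bigvee_{\lambda\in\Pi}\sort_\lambda\Big)\to x\Big), \]
and define a subjective law for each literal:
\begin{align*}
\wit(Q) &= \keep_{\Pi_Q}\wedge[x](\supp_{\Pi_Q}\wedge\yes),\\
\wit(\neg Q) &= \keep_{\Pi_Q}\wedge[x](\supp_{\Pi_Q}\wedge\neg\yes),\\
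\wit({\downarrow_e}Q) &= \keep_{\Pi_Q\setminus\{e\}}\wedge[x](\supp_{\Pi_Q}\wedge\yes).
\end{align*}
The specification is $(\theta,\eta)$, where $\theta=\theta_1\wedge\theta_2\wedge\theta_3$ and
\[ \theta_3=\bigwedge_{\gamma}\Big(\supp_{\Pi_\gamma}\to\bigvee_{L\text{ a literal of }\gamma}\wit(L)\Big), \qquad \eta=\supp_\Lambda\wedge\wit(Z). \]
Both $\theta$ and $\eta$ are subjective.

\begin{lemma}\label{lem.sound}
If in some table $\theta$ holds at all non-empty sets and $\eta$ holds at some set, then the clauses have a solution.
\end{lemma}

\begin{proof}
Let $\eta$ hold at $S_*$. Put $K=F(\emptyset)$, $K_*=S_*\cap K$, and
\[ U_\lambda=\{v\in S_*\mid (v,S_*)\models\sort_\lambda\}. \]
By Lemma~\ref{lem.base} and $\supp_\Lambda$, the sets $U_\lambda$ are non-empty and partition $S_*\setminus K_*$. Now let $K_*\subseteq S\subseteq S_*$. Then $S\cap K=K_*$. By Lemma~\ref{lem.base}, an element $v\in S$ satisfies $\sort_\lambda$ at $S$ iff $v\in U_\lambda$, and the first conjunct of $\supp_\Pi$ holds at $S$. So $\supp_\Pi$ holds at $S$ iff $S$ meets exactly the $U_\lambda$ with $\lambda\in\Pi$.

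We define an interpretation on the sets $U_e$, for $e$ a coordinate. Given a point $\pa$, put $a_\lambda=U_\lambda$ for the sorts that are not coordinates, and let
\[ S(\Pi,\pa)=K_*\cup\bigcup_{\lambda\in\Pi}a_\lambda. \]
Let $Q$ be true at $\pa$ iff $\yes$ holds at $S(\Pi_Q,\pa)$. This depends only on the coordinates in $\arg(Q)$.

Let $\Pi$ be $\Lambda$ or some $\Pi_\gamma$, and let $S=S(\Pi,\pa)$. We claim that if $\wit(L)$ holds at $S$, then $L$ is true at $\pa$. Since $S\not\subseteq K$, the law $\theta_2$ gives $K_*\subseteq S'$. If $L$ is $Q$ or $\neg Q$, then $\keep_{\Pi_Q}$ and $[x]\supp_{\Pi_Q}$ together give $S'=S(\Pi_Q,\pa)$. The value of $\yes$ at $S'$ is therefore the value of $Q$ at $\pa$, as required. If $L$ is ${\downarrow_e}Q$, we get in the same way $S'=S(\Pi_Q,\pb)$, where $\pb$ is $\pa$ with $a_e$ replaced by a non-empty subset. As $\yes$ holds at $S'$, the predicate $Q$ is true at $\pb$. This proves the claim.

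For each clause $\gamma$ and point $\pa$, the law $\supp_{\Pi_\gamma}$ holds at $S(\Pi_\gamma,\pa)$. By $\theta_3$ and the claim, $\gamma$ is true at $\pa$. Finally, $S_*=S(\Lambda,\pa)$ for the point $\pa=(U_e)$. By $\eta$ and the claim, $Z$ is true at that point.
\end{proof}

\begin{lemma}\label{lem.complete}
If the clauses have a solution, then there is a table in which $\theta$ holds at all sets and $\eta$ holds at some non-empty set.
\end{lemma}

\begin{proof}
Take a solution, and let $Z$ be true at $\pa^*$. We may assume that the four sets $U_e$ are disjoint. Add a new singleton $U_\lambda$ for every other sort, and a set $K=\{k_0,\dots,k_{\ell-1}\}$ of new elements. Let $U$ be the union of all these sets. Define $S(\Pi,\pa)$ as in the previous proof, with $K$ in place of $K_*$. The function $F$ is given as follows.
\begin{itemize}
\item[(F1)] $F(\emptyset)=K$.
\item[(F2)] If $\emptyset\neq S\subseteq K$ and $\lambda$ is least with $k_\lambda\in S$, then $F(S)=(S\setminus\{k_\lambda\})\cup U_\lambda$.
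\item[(F3)] If $S=S(\Pi_Q,\pa)$ and $Q$ is true at $\pa$, then $F(S)=K\cup U_Q$.
\item[(F4)] If $S=S(\Pi_\gamma,\pa)$, choose a literal of $\gamma$ that is true at $\pa$. If it is $Q$ or $\neg Q$, put $F(S)=S(\Pi_Q,\pa)$. If it is ${\downarrow_e}Q$, witnessed by the point $\pb$, put $F(S)=S(\Pi_Q,\pb)$.
\item[(F5)] If $S=S(\Lambda,\pa^*)$, then $F(S)=S(\Pi_Z,\pa^*)$.
\item[(F6)] In all other cases $F(S)=S\cap K$.
\end{itemize}
The sets of sorts $\Pi_Q$, $\Pi_\gamma$, $\Lambda$ and $\{Q\}$ are all different. So the cases do not overlap, and $K\cup U_Q$ falls under (F6). Case (F3) is well defined because $S(\Pi_Q,\pa)$ determines the coordinates in $\arg(Q)$.

In (F3)--(F6) we have $S\cap K\subseteq F(S)\subseteq S$. Every set $S$ therefore reaches $S\cap K$ in at most three steps. After that it loses one element per step. Hence $\theta_1$ holds everywhere, $\key$ defines $K$, and $\theta_2$ holds everywhere. So Lemma~\ref{lem.base} applies.

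The first conjunct of $\supp_\Pi$ holds at $S$ iff $(S\cap K)^{(\ell-1)}\neq\emptyset$, that is, iff $K\subseteq S$. In that case $\sort_\lambda$ defines $U_\lambda$, because $K^{(\lambda)}=\{k_\lambda,\dots,k_{\ell-1}\}$ and $F(K^{(\lambda)})\setminus K=U_\lambda$. It follows that $\supp_\Pi$ holds exactly at the sets of the form $S(\Pi,\pa)$. By (F3) and (F6), $\yes$ holds at $S(\Pi_Q,\pa)$ iff $Q$ is true at $\pa$. Now (F4) makes $\wit(L)$ true at $S(\Pi_\gamma,\pa)$ for the chosen literal $L$, so $\theta_3$ holds everywhere. By (F5), $\eta$ holds at $S(\Lambda,\pa^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}]
By Lemma~\ref{lem.table}, the realizable specifications can be enumerated by inspecting all tables. For hardness, note that $(\theta,\eta)$ is computable from the machine. If the machine halts, Lemmas~\ref{lem.clauses} and~\ref{lem.complete} give a table that realizes $(\theta,\eta)$ on all three classes. Conversely, let a table realize $(\theta,\eta)$ on one of the classes. Every non-empty set occurs in an $\sv$-pair, so $\theta$ holds at all non-empty sets. By Lemmas~\ref{lem.sound} and~\ref{lem.clauses}, the machine halts.
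\end{proof}

\section{The case of true lies}\label{sec.truelies}

In this section $\theta$ has $\neg x\to[x]x$ as a conjunct. This is no restriction, since the true lies that realize a specification are the formulas that realize it once this conjunct is added. We first reduce the problem to a single chain of belief states. The upper bound then follows the quasimodel method for many-dimensional modal logics \citep{gkwz03}. The lower bound uses an idea familiar from first-order temporal logic, where individuals carry information from one row of a tiling to the next \citep{hkkwz03}.

\subsection{One run is enough}

\begin{definition}[Runs]
A {\em run} consists of a finite non-empty set $U$ and subsets $S_0,F_0,\dots,F_m$ of $U$ such that the sets $S_{i+1}=S_i\cap F_i$ satisfy
\[ S_0\supsetneq S_1\supsetneq\dots\supsetneq S_m=S_{m+1}. \]
Putting $F(S_i)=F_i$ suffices to evaluate laws at the pairs $(u,S_i)$. The run {\em fits} $(\theta,\eta)$ on $\X$ if $\theta$ holds at all $\X$-pairs $(u,S_i)$ and $\eta$ holds at some $\X$-pair $(u,S_0)$.
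\end{definition}

\begin{lemma}\label{lem.run}
The specification $(\theta,\eta)$ is realizable on $\X$ iff there is a run that fits it on $\X$ and one of the following holds:
\begin{itemize}
\item[\rm(A)] $\theta(\top)$ is valid on $\X$;
\item[\rm(B)] $\theta(\Box\bot)$ is valid on $\X$, and in the run $S_m=\emptyset$ implies $F_m=U$.
\end{itemize}
\end{lemma}

\begin{proof}
The formulas $\top$ and $\Box\bot$ have tables on a one-element set $\{u\}$. Both are true at $(u,\emptyset)$, and only the first is true at $(u,\{u\})$. Validity of $\theta(\top)$ and $\theta(\Box\bot)$ can be read off these tables.

Let $(U,F)$ realize the specification. Starting from an $\X$-pair where $\eta$ holds and following $F$ gives a fitting run. If $\X=\kfv$, then $\neg x\to[x]x$ holds at all pairs $(u,\emptyset)$, so $F(\emptyset)=U$. Suppose first that $u\in F(\{u\})$ for some $u$. Then laws are evaluated at $(u,\{u\})$ as in the table of $\top$. If $\X=\kfv$, the same is true at $(u,\emptyset)$. So (A) holds. Suppose next that $u\notin F(\{u\})$ for all $u$. Then $\{u\}'=\emptyset$, and $\neg x\to[x]x$ at $(u,\{u\})$ gives $u\in F(\emptyset)$. So $F(\emptyset)=U$, and laws are evaluated at $(u,\{u\})$ and $(u,\emptyset)$ as in the table of $\Box\bot$. So (B) holds.

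Conversely, we extend a fitting run to a table. In case (A), put $F(S)=U$ for all sets $S$ outside the run. In case (B), put $F(S)=\emptyset$ for all non-empty sets outside the run, and $F(\emptyset)=U$. The side condition in (B) ensures that this agrees with the run. At sets outside the run, laws are now evaluated as for $\top$ or as for $\Box\bot$, respectively. Hence $\theta$ holds at all $\X$-pairs.
\end{proof}

\subsection{Finding a run in exponential space}

Let $d$ be the greatest nesting depth of $[x]$ in $\theta$ and $\eta$. In a run, put $F_i=F_m$ for $i>m$. The {\em trace} of $u$ at time $i$ is the word $w_0\dots w_d$ with $w_j=1$ if $u\in F_{i+j}$ and $w_j=0$ otherwise. The {\em profile} at time $i$ is $(B_i,G_i)$, where $B_i$ is the set of traces of the elements of $S_i$, and $G_i$ is the set of traces of all elements of $U$.

The truth of $\theta$ and $\eta$ at $(u,S_i)$ can be computed from $B_i$ and the trace $w$ of $u$. The variable $x$ reads the first digit of $w$. The operator $\Box$ lets $w$ range over $B_i$. The operator $[x]$ discards the words of $B_i$ that begin with $0$, and removes the first digit from $w$ and from the remaining words. The traces that belong to $\X$-pairs are those in $G_i$ for $\kfv$, those in $G_i$ provided $B_i\neq\emptyset$ for $\kdfv$, and those in $B_i$ for $\sv$. So the profiles determine whether the run fits. They also determine whether it satisfies the side condition in (B).

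Say that a word $v$ {\em follows} $w$ if $w_1\dots w_d=v_0\dots v_{d-1}$.

\begin{lemma}\label{lem.profile}
Let $B_i\subseteq G_i\subseteq\{0,1\}^{d+1}$ and $G_i\neq\emptyset$ for $i\leq m$. These are the profiles of a run iff the following hold, with $i<m$ in the first three conditions.
\begin{itemize}
\item[\rm(P1)] Every word of $G_i$ is followed by a word of $G_{i+1}$, and every word of $G_{i+1}$ follows a word of $G_i$.
\item[\rm(P2)] The same holds with $\{w\in B_i\mid w_0=1\}$ and $B_{i+1}$ in place of $G_i$ and $G_{i+1}$.
\item[\rm(P3)] Some word of $B_i$ begins with $0$.
\item[\rm(P4)] $G_m\subseteq\{0^{d+1},1^{d+1}\}$ and $B_m\subseteq\{1^{d+1}\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The conditions are necessary by the definition of a run. Suppose that they hold. Let $U$ be the set of sequences $(w^0,\dots,w^m)$ with $w^i\in G_i$ in which each word follows the preceding one. Let $F_i$ consist of the sequences in which $w^i$ begins with $1$. Let $S_0$ consist of the sequences such that, for every $i\leq m$, if $w^0,\dots,w^{i-1}$ all begin with $1$ then $w^i\in B_i$.

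Consecutive words overlap and $w^m$ is constant, so the trace of a sequence at time $i$ is $w^i$. By (P1), every word of $G_i$ occurs as such a trace. The elements of $S_i$ have their traces in $B_i$ by definition. Conversely, let $w\in B_i$. Extend it backwards by (P2). Extend it forwards by (P2) until a word beginning with $0$ is reached, and by (P1) from there on. The resulting sequence lies in $S_i$ and has trace $w$ at time $i$. So the profiles are the given ones. Finally, (P3) gives $S_i\neq S_{i+1}$ for $i<m$, and (P4) gives $S_m=S_{m+1}$.
\end{proof}

A profile has exponential size. A nondeterministic algorithm can guess the profiles one after another, keeping two at a time, and check the conditions of Lemmas~\ref{lem.run} and~\ref{lem.profile}. By Savitch's theorem, this proves the upper bound in Theorem~\ref{th.truelies}.

\subsection{Exponential space is needed}

Let $\X$ be $\kfv$ or $\kdfv$. We reduce from the corridor tiling problem of exponential width, which is \EXPSPACE-complete \citep[see][]{veb97}. Its input is a tile system, a final tile $t_f$, and $n\geq1$ in unary. It asks whether some rectangle of width $2^n$ can be tiled, respecting $\Hor$ and $\Ver$, with $t_0$ in the lower left corner and $t_f$ in the upper right corner.

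Let $k=n+|T|$ and $h=2k+4$. The {\em content} of a cell is a string $b_1\dots b_k$. Its first $n$ bits give the column number, and its other bits contain a single $1$ that indicates the tile. Its {\em code} is the word $0101\,b_11\,b_21\dots b_k1$ of length $h$. A concatenation of codes has no two consecutive zeros, as is required of a true lie. For $1\leq j\leq k$, put
\[ \mrk=\neg x\wedge[x]^2\neg x, \quad \bit_j=[x]^{2j+2}x, \quad \blk=\Dia\mrk, \quad \cur_j=\Dia(\mrk\wedge\bit_j). \]
At a pair, the values of the $\bit_j$ form the {\em own} content, the values of the $\cur_j$ the {\em current} content, and the values of the $[x]^h\cur_j$ the {\em next} content. Let $\lst$ say that the current column is $2^n-1$ and the current tile is $t_f$. Let $\theta$ be the conjunction of $\neg x\to[x]x$ and the following conditions. Each is expressed by a law of polynomial size.
\begin{itemize}
\item[(E1)] If $\blk$ holds, then the current content indicates exactly one tile, and $\Box(\mrk\to\bigwedge_j(\bit_j\eq\cur_j))$ holds.
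\item[(E2)] If $\blk\wedge\neg\lst$ holds, then so does $[x]^h\blk$, and the next column is the current column plus one modulo $2^n$. Moreover, unless the next column is $0$, the current tile and the next tile are in $\Hor$.
\item[(E3)] Suppose that $\blk\wedge\neg\lst\wedge\mrk$ holds. If the own column equals the next column, then the own tile and the next tile are in $\Ver$. Otherwise $[x]^h\mrk\wedge\bigwedge_j(\bit_j\eq[x]^h\bit_j)$ holds.
\end{itemize}
Let $\eta$ say that $\blk$ holds, that the current column is $0$, and that the current tile is $t_0$.

Suppose that a table realizes $(\theta,\eta)$ on $\X$, and let $\eta$ hold at $S$. A set at which $\blk$ holds loses an element in the next step. So by (E2) and finiteness there is a least $m$ such that $\lst$ holds at $S^{(mh)}$, and $\blk$ holds at $S^{(ih)}$ for all $i\leq m$. The current column at $S^{(ih)}$ is $i\bmod2^n$. Hence the current tiles at these $m+1$ sets fill a rectangle row by row. The corners are correct, and $\Hor$ is respected. Now let $i+2^n\leq m$, and choose $u\in S^{(ih)}$ satisfying $\mrk$ there. By (E1), its own content is that of cell $i$. The pairs $(u,S^{(i'h)})$ with $i'\leq m$ are $\kdfv$-pairs, also after $u$ has been discarded. By (E3), $u$ keeps its mark and its content for $i\leq i'<i+2^n$. At $i'=i+2^n-1$, condition (E3) says that the tiles of cells $i$ and $i+2^n$ are in $\Ver$.

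Conversely, take a tiled rectangle of least height, and number its cells $0,\dots,m$ row by row. Cell $m$ is then the only cell in the last column with tile $t_f$. We define a run with times $0,\dots,(m+1)h$ by saying when each element makes $x$ true. The $i$th {\em period} consists of the $h$ times from $ih$ onwards. The elements are as follows, and all belong to $S_0$.
\begin{itemize}
\item For each time $g<(m+1)h$ there is an element $f_g$, at which $x$ is false at time $g$ only.
\item For each cell $i$ there is an element $u_i$. In each period $i'$ with $i\leq i'\leq\min(m,i+2^n-1)$, the values of $x$ at $u_i$ spell the code of cell $i$. At all other times $x$ is true at $u_i$.
\end{itemize}
The elements $f_g$ make the sets decrease strictly until time $(m+1)h$, when $x$ is true everywhere. So this is a run. No element has two consecutive zeros, so $\neg x\to[x]x$ holds throughout. The element $u_i$ is discarded in the step from time $ih$, and no $f_g$ ever satisfies $\mrk$. Thus $\blk$ holds exactly at the times $ih$ with $i\leq m$, and its only witness then is $u_i$. This gives (E1), (E2) and $\eta$. At such a time, $\mrk$ holds exactly at the elements that spell a code in the period that begins. For $u_i$ in a period $i'<m$, the own column equals the next column iff $i'+1=i+2^n$. If so, the two tiles are in $\Ver$. If not, $u_i$ spells its code again in period $i'+1$. This gives (E3).

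So the run fits. Moreover $\theta(\top)$ is valid, since $\blk(\top)$ is unsatisfiable. By Lemma~\ref{lem.run} the specification is realizable. This completes the proof of Theorem~\ref{th.truelies}. \qed

\section{Knowledge and truthful announcements}\label{sec.truthful}

Both lower bounds above use the truth values of a formula at worlds that have already been discarded. Truthful announcements give no access to these values, and then a law can express very little.

\begin{proof}[Proof of Theorem~\ref{th.truthful}]
Consider a non-empty set $S$ in a table. Let $m$ be least with $S^{(m)}=S^{(m+1)}$. Put $e=1$ if $S^{(m)}$ is empty, and $e=0$ otherwise. We call $(e,m)$ the {\em shape} of $S$. The elements of $S^{(i)}\setminus S^{(i+1)}$ have {\em rank} $m-i$, and those of $S^{(m)}$ have rank $0$. The ranks that occur are exactly $e,\dots,m$.

Under the truthful semantics, the truth of a law at an $\sv$-pair depends only on the triple $(r,e,m)$ of rank and shape. Indeed, $x$ is true iff $r<m$ or $m=0$. The operator $\Box$ lets $r$ range over $e,\dots,m$. If $x$ is true, its announcement leads to $(r,e,\max(m-1,0))$.

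Suppose that $m_1,m_2\geq k+2$ and $\min(m_1-r_1,k+1)=\min(m_2-r_2,k+1)$. Then $(r_1,e,m_1)$ and $(r_2,e,m_2)$ satisfy the same laws with at most $k$ nested announcements. This follows by induction on the law. The variable $x$ tests whether the minimum is positive. Under $\Box$ the minimum takes all values $0,\dots,k+1$ on both sides. An announcement lowers $m_1$, $m_2$ and $k$ by one.

Let $d$ be the greatest nesting depth of $[x]$ in $\theta$ and $\eta$. We claim that $(\theta,\eta)$ is truthfully realizable iff there are $e\in\{0,1\}$ and $m$ with $e\leq m\leq d+2$ such that
\begin{itemize}
\item[$(*)$] $\theta$ holds at all $(r,e,m')$ with $e\leq r\leq m'\leq m$, and $\eta$ holds at some $(r,e,m)$ with $e\leq r\leq m$.
\end{itemize}
Take a realizing table and a pair $(u,S)$ where $\eta$ holds. If $S$ has shape $(e,m)$, the non-empty sets $S^{(i)}$ have the shapes $(e,m')$ with $e\leq m'\leq m$. So $(*)$ holds. If $m>d+2$, the previous paragraph allows us to replace $m$ by $d+2$.

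Conversely, assume $(*)$. Let $U=\{e,\dots,m\}$, and put $F(\{e,\dots,m'\})=\{e,\dots,m'-1\}$ for $1\leq m'\leq m$. For all other sets put $F(S)=S$ if $e=0$, and $F(S)=\emptyset$ if $e=1$. Those other sets, if non-empty, have shape $(e,e)$. So the table truthfully realizes the specification.

There are $O((d+1)^2)$ triples to consider, and all subformulas of $\theta$ and $\eta$ can be evaluated on them in polynomial time.
\end{proof}

\section{Facts, more unknowns, and more agents}\label{sec.more}

\subsection{Laws that mention facts}

The formulas constructed in Section~\ref{sec.undec} end by making the beliefs of the agent inconsistent. This was needed only to name the sorts. If atoms are available for that purpose, the reduction works for believable true lies and for truthful announcements.

\begin{proof}[Proof of Proposition~\ref{prop.facts}]
We change the specification of Section~\ref{sec.choose} as follows. For $\key,\sort_0,\dots,\sort_{\ell-1}$ take satisfiable Boolean formulas that are mutually exclusive and jointly exhaustive. Omit $\theta_1$. Replace the first conjunct of $\supp_\Pi$ by $\Dia\key$. In $\yes$ and in $\wit(L)$, replace each $[x]\psi$ by $\Dia(x\wedge[x]\psi)$. The laws $\psi$ concerned are subjective, so this last change has no effect at sets $S$ with $S'\neq\emptyset$. Now $x$ is announced only where it is true, so the two semantics agree on $\sv$. The proof of Lemma~\ref{lem.table} applies, if we choose each $\delta_u$ so that it implies $\key$ or some $\sort_\lambda$, and evaluate these formulas at $u$ accordingly.

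In the proof of Lemma~\ref{lem.sound}, let $K$ be the set of elements that satisfy $\key$. Keys and sorts are now independent of the belief state, so Lemma~\ref{lem.base} is not needed. The set $K_*$ is non-empty, and by $\theta_2$ it is contained in $S'$ for every set $S=S(\Pi,\pa)$ used in that proof. The argument is otherwise unchanged. So if any formula realizes the new specification, the machine halts.

In the proof of Lemma~\ref{lem.complete}, let $K=\{k\}$, and choose the $\delta_u$ to match keys and sorts. Put $F(S)=U$ if $k\notin S$ or $S=K$. For all other sets, add $U\setminus S$ to the value given by (F3)--(F6). This does not change $S'$. Again $\supp_\Pi$ holds exactly at the sets $S(\Pi,\pa)$, and $\theta_2$, $\theta_3$ and $\eta$ are verified as before. We always have $U\setminus S\subseteq F(S)$. So if $u\notin F(S)$, then $u\notin S'$ and hence $u\in F(S')$. The formula $\phi$ with this table is therefore a true lie. Finally, $S'\neq\emptyset$ whenever $S\neq\emptyset$, so $\Dia\phi$ is valid on $\kdfv$.
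\end{proof}

\subsection{Rules with several variables}

With two announced formulas, a grid can be described directly. The first two premises below are the conditions for strong commutativity in \citet[Theorem~13]{yamada26b}.

\begin{proof}[Proof of Proposition~\ref{prop.pal}]
Take the tile system of Lemma~\ref{lem.tiling}, and variables $x$, $y$ and $z_t$ for $t\in T$. Let $\chi$ be the conjunction of
\begin{gather*}
x\to(y\eq[x]y), \qquad y\to(x\eq[y]x), \qquad \neg(z_t\wedge z_{t'})\ \text{ for } t\neq t',\\
z_t\to\Big(x\wedge y\wedge[x]\bigvee_{(t,t')\in\Hor}z_{t'}\ \wedge\ [y]\bigvee_{(t,t')\in\Ver}z_{t'}\Big)\ \text{ for } t\in T.
\end{gather*}
We show that the rule $\chi/\neg z_{t_0}$ is admissible iff the machine does not halt.

Suppose that a substitution makes $\chi$ valid and $z_{t_0}$ satisfiable. We denote the substituted formulas by the variables themselves. Let $z_{t_0}$ hold at a state $s$ of a finite $\sv$ model $M$. By the first two premises, announcing $x$ and $y$ in either order restricts any $\sv$ model to the states where $x\wedge y$ was true. So the model $M_{m,l}$ obtained from $M$ by $m$ announcements of $x$ and $l$ announcements of $y$ does not depend on their order. By induction, $s$ belongs to $M_{m,l}$ and satisfies exactly one $z_t$ there. These tiles form a tiling. Since $M$ is finite, $M_{0,l}=M_{0,l+1}$ for some $l$. Two rows are then equal, so the machine halts.

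Conversely, let $\tau$ and $n$ be as in Lemma~\ref{lem.tiling}. Let $U$ be the disjoint union of $\{*\}$ and two ordered sets $I$ and $J$ with $n$ elements each. As in Lemma~\ref{lem.table}, every set of pairs $(u,S)$ is defined by a formula. Let $x$ be false iff $u$ is the least element of $S\cap I$. Let $y$ be false iff $u$ is the least element of $S\cap J$. Let $z_t$ be true iff $u=*$ and $t=\tau(n-|S\cap I|,\,n-|S\cap J|)$. Announcing $x$ removes one element of $S\cap I$, if there is one, and leaves $S\cap J$ unchanged. The same holds for $y$ with $I$ and $J$ exchanged. Hence $\chi$ is valid, and $z_{t_0}$ holds at $(*,U)$.
\end{proof}

\subsection{True lies for two agents}

We use the undecidability of unification in $\mathsf{K}$ \citep{pawlowski26}: no algorithm decides whether a formula of the basic unimodal language has a substitution instance that is valid on all Kripke models. If there is such an instance, there is one without atoms, since atoms can be replaced by $\top$.

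\begin{proof}[Proof of Proposition~\ref{prop.agents}]
Let $\Theta(z_0,\dots,z_n)$ be a unimodal formula, with $n\geq1$, and let $a\neq b$ be agents. For $i\leq n$ put $\epsilon_i=(\Dia_b\Dia_a)^i\Dia_b\neg x$, and
\[ \tg_i=\epsilon_i\wedge\bigwedge_{j<i}\neg\epsilon_j, \quad \all=\bigwedge_{i}\Dia_a\tg_i, \quad \port_i=\tg_i\wedge\Box_b\neg\all, \quad \cell=\bigwedge_i\Dia_a\port_i. \]
Translate unimodal formulas into laws by $z_i^*=\Dia_a(\port_i\wedge x)$ and $(\Dia\psi)^*=\Dia_a\Dia_b(\cell\wedge\psi^*)$, leaving $\top$ and the connectives unchanged. The specification is $(\cell\to\Theta^*,\ \cell)$.

Suppose that $\phi$ realizes it on $\X$, where $\X$ is $\kfv$ or $\kdfv$, and read $x$ as $\phi$. Take an $\X$ model $M$ with states $s_i$ that satisfy $\port_i$. Given a Kripke frame $(Y,\prec)$, add to $M$, for each $w\in Y$, new states $\hat w$, $w_i$ for $i\leq n$, and $w_v$ for $w\prec v$. Their $a$-successors are the states $w_i$ and $w_v$. Put $R_b(w_i)=R_b(s_i)$ and $R_b(w_v)=R_b(\hat v)=\{\hat v\}$. On the new states all atoms are false, and other agents have the identity relation. The result is an $\X$ model.

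The truth of $\port_i$ depends only on the $b$-successors, so $w_i$ satisfies $\port_i$. Hence every $\hat v$ satisfies $\cell$ and $\all$, and so no $w_v$ satisfies any $\port_i$. No $b$-successor of $w_i$ satisfies $\cell$, since $\cell$ implies $\all$. Thus the translation of $\Dia$ leads from $\hat w$ exactly to the $\hat v$ with $w\prec v$, and $z_i^*$ holds at $\hat w$ iff $\phi$ holds at $w_i$. It follows that $\Theta$ is true throughout $(Y,\prec)$ when $z_i$ is interpreted as $\{w\mid\phi\text{ holds at }w_i\}$. We may assume that $\phi$ has no announcements; let $d$ be its modal depth. Pointed frames that are $d$-bisimilar give rise to $d$-bisimilar states $w_i$. So the interpretation of $z_i$ is defined on all frames by one formula $\psi_i$ without atoms \citep[see][Section~2.3]{brv01}. Then $\Theta(\psi_0,\dots,\psi_n)$ is valid.

Conversely, let $\Theta(\psi_0,\dots,\psi_n)$ be valid, where the $\psi_i$ have no atoms. We modify the true lie $\phi_0=q\vee\Box_bq$ of \citet{adw18}. Write $\alpha^\circ$ for $\alpha(\phi_0)$, let $\pi=\all^\circ\wedge\Box_b\neg\all^\circ$, and put
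\[ \phi=(\neg\pi\wedge\phi_0)\vee\Big(\pi\wedge\bigvee_i\big(\tg_i^\circ\wedge(\psi_i^*)^\circ\big)\Big). \]
In a $\kfv$ model, every $b$-successor is its own $b$-successor, and so it falsifies $\pi$. Thus $\phi$ and $\phi_0$ agree on $b$-successors. In $\tg_i$, $\all$, $\port_i$, $\cell$ and $\psi_i^*$, the variable occurs only in the context $\Dia_b\neg x$. These laws therefore have the same meaning for $\phi$ as for $\phi_0$.

Let $s$ satisfy $\cell$, and let $t\in R_a(s)$ satisfy $\port_i$. Since $R_a(t)=R_a(s)$, the state $t$ satisfies $\pi$, and it satisfies $\phi$ iff $s$ satisfies $\psi_i^*$. So $z_i^*$ and $\psi_i^*$ agree wherever $\cell$ holds. At such states $\Theta^*$ is equivalent to $\Theta(\psi_0,\dots,\psi_n)^*$, which is valid because the translation of $\Dia$ is the diamond of a relation. So $\cell\to\Theta^*$ is valid for $\phi$.

After the announcement of $\phi$, every remaining $b$-successor satisfies $q$. Then $\phi_0$ is true everywhere, $\pi$ is false everywhere, and $\phi$ is true everywhere. So $\phi$ is a true lie.

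It remains to satisfy $\cell^\circ$ in a $\kdfv$ model. Take states $s_i,t_i,v_i$ for $i\leq n$, with $q$ false at $v_0$ only. Put $R_b(s_i)=R_b(t_i)=R_b(v_i)=\{v_i\}$. Put $R_a(s_i)=\{s_0,\dots,s_n\}$, $R_a(t_i)=\{t_i\}$, $R_a(v_0)=\{v_0\}$, and $R_a(v_{i+1})=\{t_i\}$. Other agents have the identity relation. Then $s_i$ satisfies $\tg_i^\circ$. Each $v_i$ has a single $a$-successor and so falsifies $\all^\circ$. Hence $s_0$ satisfies $\cell^\circ$.
\end{proof}

\section{Conclusions}

The realizable patterns of $\sigma$-validity form a short list, but no algorithm decides realizability for all laws of repeated announcement, even with one agent and one variable. For a single agent, the difficulty depends on what may be said. The problem takes polynomial time for truthful announcements on $\sv$. On $\kfv$ and $\kdfv$ it is \EXPSPACE-complete for true lies, and equivalent to the halting problem for arbitrary formulas. In both lower bounds the information is carried by the truth values of the formula at worlds that the agent has discarded.

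We have not determined the exact complexity of realizability by a true lie on $\sv$, since our lower bound needs the law to hold at states that the agent does not consider possible. Also, the number of atoms used in Proposition~\ref{prop.facts} grows with the specification. We do not know whether realizability by a true lie is decidable for a single agent when laws may mention just one atom.

\end{document}
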